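\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\artanh}{\mathrm{artanh}}

\begin{document}

\title{Exact Minimum Pulse Energy for Interacting Spins\\ under Transverse Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ spins $1/2$ with initial polarization $p$, independent transverse relaxation at rate $R$, no longitudinal relaxation, and arbitrary interactions that conserve the longitudinal magnetization. We ask for the least pulse energy per spin that brings the mean magnetization, in unrestricted time, to a vector of length $r<p$ and longitudinal component $M_z$. If all spins see the same field, the answer is $R(p-M_z)^2/(p^2-r^2)$ for every $N$, so no interaction improves on the one-spin pulses. If the spins are addressed individually, and many-body interactions of any strength are available, the answer tends as $N\to\infty$ to the smaller value $R(p-M_z)^2/\{2[h(r)-h(p)]\}$, where $h$ is the entropy of one spin. The same entropy balance shows that, with unrestricted unitary control and one final measurement, the largest Fisher information about a common frequency offset is asymptotically $N[\ln 2-h(p)]/(2R^2)$.
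\end{abstract}

\maketitle

Optimal Control Theory has produced exact performance limits for Nuclear Magnetic Resonance (NMR) pulses acting on one or two relaxing spins \cite{Khaneja03_1,Khaneja03_2,Stefanatos09,StefanatosLi,Bonnard}. In particular, Stefanatos \cite{Stefanatos09} studied a spin with transverse relaxation rate $R$ and no longitudinal relaxation. He found that the $\pi/2$ and $\pi$ pulses which retain a fraction $r$ of the magnetization have minimum energies $R/(1-r^2)$ and $R(1+r)/(1-r)$. A calculation with one spin cannot tell whether these are true physical limits. Interacting spins can store their order in correlations, correct errors or concentrate their polarization, and interactions are known to reduce other costs of control \cite{Rolandi}.

In this report we keep the same relaxation and allow any number of spins, with any interactions that conserve the longitudinal magnetization. For a field common to all spins we prove that interactions never help, Eq.~(\ref{Ec}). For individually addressed spins they do help, and we find the exact optimum in the limit of many spins, Eq.~(\ref{Ei}). The method also gives, in the same limit, the best frequency sensitivity of one shot under unitary control, Eq.~(\ref{F}).

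In the rotating frame, the density matrix of $N$ spins $1/2$ with Pauli matrices $X_j,Y_j,Z_j$ obeys
\begin{eqnarray}
\label{master}
\dot\rho & = & -i[H+H_\omega,\rho]+\frac R2\sum_j(Z_j\rho Z_j-\rho),\\
H_\omega & = & \frac12\sum_j(\omega_{jx}X_j+\omega_{jy}Y_j).\nonumber
\end{eqnarray}
Here $R>0$, and the transverse fields $\omega_j(t)=(\omega_{jx},\omega_{jy})$ are square integrable. The Hamiltonian $H(t)$ is integrable and commutes with $\mathcal Z=\sum_jZ_j$, and is otherwise arbitrary. It may contain resonance offsets, scalar and secular dipolar couplings, and many-body terms of any strength. The initial state is $[(1+pZ)/2]^{\otimes N}$, with $0<p\le1$.

Let $\mathbf m_j$ be the Bloch vector of spin $j$. The magnetization and the pulse energy per spin are
\begin{equation}
\mathbf M=\frac1N\sum_j\mathbf m_j,\qquad
E=\frac1{2N}\sum_j\int_0^T|\omega_j|^2dt.
\end{equation}
For a common field, $\omega_j=\omega$, this is the energy used in \cite{Stefanatos09}. Since $H$ commutes with $\mathcal Z$,
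\begin{equation}
\label{Mz}
\dot M_z=\frac1N\sum_j(\omega_{jx}m_{jy}-\omega_{jy}m_{jx}).
\end{equation}
The transverse part $\mathbf M_\perp$ obeys no closed equation. Our problem is the following: For a target $\mathbf M^*$ of length $r<p$, what is the smallest limiting value of $E$ along sequences of controls $(T,H,\omega_j)$ with $\mathbf M(T)\to\mathbf M^*$? We call it the minimum energy. Rotations about $z$ are free, so we take $M^*_y=0$ and $M^*_x\geq0$.

For $H=0$ and a common field along $y$, the magnetization $\mathbf M=(x,0,z)$ of any state follows the Bloch equations
\begin{equation}
\label{bloch}
\dot x=-Rx+\omega z,\qquad \dot z=-\omega x.
\end{equation}
Under the feedback $\omega=cx$, the point $(z,|\mathbf M|^2)$ moves on a straight line with velocity $-(c,2R)x^2$. The region $|\mathbf M|^2>z^2$ is convex. Thus a suitable constant $c$ leads from any point $(z_0,r_0^2)$ with $x>0$ to any point $(z_1,r_1^2)$ with $|z_1|\le r_1<r_0$, asymptotically if $|z_1|=r_1$. The energy is
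\begin{equation}
\label{line}
\frac{c^2}2\int x^2dt=R\,\frac{(z_0-z_1)^2}{r_0^2-r_1^2}.
\end{equation}
A weak initial pulse makes $x>0$ at negligible cost, and in this way we recover the pulses of \cite{Stefanatos09}.

To bound what interactions can do, we follow the entropy $S=-\tr\,\rho\ln\rho$. A spin with polarization $a$ has entropy
\begin{equation}
h(a)=-\frac{1+a}2\ln\frac{1+a}2-\frac{1-a}2\ln\frac{1-a}2 .
\end{equation}
Note that $dh/d(a^2)=-g(a)/2$, where $g(a)=\artanh(a)/a$ increases from $g(0)=1$. For later use we add to (\ref{master}) the term
\begin{equation}
\label{T1}
\frac\Gamma4\sum_j(X_j\rho X_j+Y_j\rho Y_j+Z_j\rho Z_j-3\rho),
\end{equation}
with $\Gamma\geq0$. It gives $1/T_1=\Gamma$, $1/T_2=R+\Gamma$ and zero equilibrium polarization, the usual model of a hyperpolarized sample. We assume $p<1$, so that $\rho$ is positive definite at all times. The integrated inequalities below extend to $p=1$ by continuity.

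For a Pauli matrix $\sigma$ of one spin, let
\begin{equation}
I(\sigma)=\tfrac12\tr[(\rho-\sigma\rho\sigma)\ln\rho]=\tfrac12D(\rho\|\sigma\rho\sigma),
\end{equation}
where $D$ is the relative entropy. The Hamiltonians do not change $S$, so $\dot S=\sum_j\Sigma_j$ with
\begin{equation}
\Sigma_j=R\,I(Z_j)+\tfrac\Gamma2[I(X_j)+I(Y_j)+I(Z_j)].
\end{equation}
Consider the first spin, and write $Z=Z_1$, $\mathbf m=\mathbf m_1$, $z=m_z$. A measurement of $Z$ would leave the other spins in states $\rho^\pm$, with probabilities $P_\pm=(1\pm z)/2$. We claim that there is a number $a$, with $|\mathbf m|\le a<1$, such that
\begin{eqnarray}
\label{chain}
S(\rho) & = & h(a)+\sum_\pm P_\pm S(\rho^\pm),\\
\label{one}
I(Z) & \geq & (a^2-z^2)\,g(a).
\end{eqnarray}
For an isolated spin, both hold with equality for $a=|\mathbf m|$.

To prove the claim, write $\rho=\bar\rho+\delta$ with $\bar\rho=(\rho+Z\rho Z)/2$, and put $\rho_\lambda=\bar\rho+\lambda\delta$. Values $\lambda>1$ correspond to running the relaxation of this spin backwards, so $\rho_\lambda$ need not be positive. Let $\nu(\lambda)$ be its trace norm, which equals $1$ on a neighborhood of $[0,1]$. For $u>0$ the matrix $(\bar\rho+u)^{-1/2}\delta(\bar\rho+u)^{-1/2}$ anticommutes with $Z$, so its nonzero eigenvalues come in pairs $\pm k$. As long as $\rho_\theta$ is positive definite,
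\begin{eqnarray}
S(\bar\rho)-S(\rho_\theta) & = & -\int_0^\infty\!du\,\ln\frac{\det(\rho_\theta+u)}{\det(\bar\rho+u)}\nonumber\\
& = & -\int_0^\infty\!du\sum_{k>0}\ln(1-\theta^2k^2)\nonumber\\
& = & \int_0^\infty\!du\sum_{k>0}\int_{1/k}^\infty\frac{2\theta^2\,d\lambda}{\lambda(\lambda^2-\theta^2)}.\nonumber
\end{eqnarray}
The first line follows by integrating eigenvalue by eigenvalue, since the two traces are equal. By Sylvester's law of inertia, the number of $k>1/\lambda$ is the number of eigenvalues of $\rho_\lambda$ below $-u$. The integral of this number over $u$ is $[\nu(\lambda)-1]/2$. We exchange the integrations and take the value and the derivative at $\theta=1$. With $C=S(\bar\rho)-S(\rho)$, the result is
\begin{eqnarray}
\label{Cint}
C & = & \int_1^\infty\frac{\nu(\lambda)-1}{\lambda(\lambda^2-1)}\,d\lambda,\\
\label{Iint}
I(Z) & = & \int_1^\infty\frac{\nu(\lambda)-1}{\lambda(\lambda^2-1)}\;\frac{2\lambda^2}{\lambda^2-1}\,d\lambda .
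\end{eqnarray}
These are instances of Frenkel's integral formula for the relative entropy \cite{Frenkel}.

The key observation is that
\begin{equation}
\label{q}
q(\lambda)=\frac{\nu(\lambda)^2-z^2}{\lambda^2}
\end{equation}
is nonincreasing. Indeed, diagonalize $\rho_\lambda=\sum_iw_i|\psi_i\rangle\langle\psi_i|$ and put $z_i=\langle\psi_i|Z|\psi_i\rangle$. Then $\sum_i|w_i|=\nu(\lambda)$ and $\sum_iw_iz_i=z$. We pass from $\rho_\lambda$ to $\rho_{\beta\lambda}$, $\beta\geq1$, by multiplying the off-diagonal blocks by $\beta$. This turns $|\psi_i\rangle\langle\psi_i|$ into a $2\times2$ matrix of unit trace and Bloch length $[\beta^2-(\beta^2-1)z_i^2]^{1/2}\geq1$, and that length is its trace norm. The triangle inequality and two applications of the Cauchy--Schwarz inequality give
\begin{eqnarray}
\nu(\beta\lambda)^2 & \le & \nu(\lambda)\sum_i|w_i|\,[\beta^2-(\beta^2-1)z_i^2]\nonumber\\
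& \le & \beta^2\nu(\lambda)^2-(\beta^2-1)z^2,\nonumber
\end{eqnarray}
which is $q(\beta\lambda)\le q(\lambda)$.

We now compare $\rho$ with an isolated spin of Bloch vector $(\xi,0,z)$, where $0\le\xi<\sqrt{1-z^2}$. With $a^2=z^2+\xi^2$, its values of $\nu$, $C$ and $I$ are
\begin{eqnarray}
&&\nu_\xi(\lambda)=\max\{1,\sqrt{z^2+\xi^2\lambda^2}\},\nonumber\\
&&C_\xi=h(z)-h(a),\qquad I_\xi=\xi^2g(a),\nonumber
\end{eqnarray}
and they also satisfy (\ref{Cint}) and (\ref{Iint}). The partial trace does not increase the trace norm, so $C_\xi\le C$ at $\xi=|\mathbf m_\perp|$. On the other hand, $q(\lambda)\le q(1)$ gives $\nu^2\le z^2+(1-z^2)\lambda^2$, strictly for $\lambda$ slightly above $1$. Hence $C_\xi>C$ for $\xi^2$ close to $1-z^2$. We can therefore choose $\xi\geq|\mathbf m_\perp|$ with $C_\xi=C$. This is (\ref{chain}), because $S(\bar\rho)=h(z)+\sum_\pm P_\pm S(\rho^\pm)$.

For this $\xi$, we have $\nu\geq\nu_\xi$ where $q\geq\xi^2$, and $\nu\le\nu_\xi$ where $q<\xi^2$. Thus $\nu-\nu_\xi$ is nonnegative up to some $\lambda_0\in(1,\infty]$ and nonpositive afterwards. Its integral against the weight in (\ref{Cint}) vanishes, so in the expression for $I(Z)-I_\xi$ we may subtract from the last factor of (\ref{Iint}) its value at $\lambda_0$. That factor is decreasing, and the integrand becomes nonnegative. This proves (\ref{one}).

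Next we add up the spins. For $0<s\le\ln2$ and a transverse vector $\mathbf w$, define
\begin{equation}
\Psi(s,\mathbf w)=g(a)\,(\Gamma a^2+R|\mathbf w|^2),\qquad h(a)=s,
\end{equation}
with $a\geq0$. Setting $a=\tanh v$, we find
\begin{eqnarray}
\frac{d}{ds}\frac1{g(a)} & = & \frac{\sinh2v-2v}{2v^3},\nonumber\\
\frac{d}{ds}\,a^2g(a) & = & -1-\frac{\sinh2v}{2v}.\nonumber
\end{eqnarray}
Both fractions increase with $v$, while $s$ decreases. So $1/g$ is concave in $s$ and $a^2g$ is convex. A squared norm divided by a positive concave function is jointly convex, and therefore $\Psi$ is jointly convex. We show by induction on $N$ that every positive definite state satisfies
\begin{equation}
\label{tensor}
\sum_j\Sigma_j\geq N\,\Psi(S/N,\mathbf M_\perp).
\end{equation}
Apply (\ref{chain}) and (\ref{one}) to each of $X_1,Y_1,Z_1$. Let $a$ be the smallest of the three numbers obtained, and let $P_\pm,\rho^\pm$ refer to the corresponding measurement. The right side of (\ref{one}) increases with $a$, and $a\geq|\mathbf m|$, so
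\begin{eqnarray}
\Sigma_1 & \geq & g(a)\left[R(a^2-m_z^2)+\tfrac\Gamma2(3a^2-|\mathbf m|^2)\right]\nonumber\\
& \geq & \Psi(h(a),\mathbf m_\perp).\nonumber
\end{eqnarray}
This settles $N=1$. Relative entropy does not increase under a quantum channel \cite{Lindblad}, such as the measurement of the first spin. Hence $\Sigma_j(\rho)\geq\sum_\pm P_\pm\Sigma_j(\rho^\pm)$ for $j\geq2$. We use the induction hypothesis for $\rho^\pm$, and then the convexity of $\Psi$ with weights $1/N$ and $P_\pm(N-1)/N$. By (\ref{chain}) the averaged arguments are $S/N$ and $\mathbf M_\perp$, which proves (\ref{tensor}).

Products of identical states give equality in (\ref{tensor}). The induction follows the pattern of Mrs.\ Gerber's lemma \cite{Wyner}. Beigi and Mehrabi \cite{BeigiMehrabi} recently proved sharp output entropy bounds for tensor powers of a family of qubit channels, in terms of the entropy and longitudinal polarization of the input. Their results contain the quantum Mrs.\ Gerber's lemma sought in \cite{Beigi}, which is the integrated form of (\ref{tensor}) for $R=0$. What we need here is the term in $\mathbf M_\perp$, since for $\Gamma=0$ diagonal states do not relax, whatever their entropy and polarization.

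Define the effective polarization $a(t)$ by $S(t)=Nh(a(t))$, so that $a(0)=p$. Subadditivity and concavity of the entropy give $S\le Nh(|\mathbf M|)$, that is, $|\mathbf M|\le a$. Inequality (\ref{tensor}) reads $d(a^2)/dt\le-2\Gamma a^2-2R|\mathbf M_\perp|^2$. With $\tilde{\mathbf M}=e^{\Gamma t}\mathbf M$ we obtain
\begin{equation}
\label{budget}
|\tilde{\mathbf M}(t)|^2+2R\int_0^t|\tilde{\mathbf M}_\perp|^2dt'\le p^2 .
\end{equation}
For one spin this is an identity of the Bloch equations. We have shown that it survives as an inequality under every Hamiltonian.

Let $\Gamma=0$ and let the field be common. Then (\ref{Mz}) gives $[p-M_z(T)]^2\le2E\int_0^T|\mathbf M_\perp|^2dt$, and (\ref{budget}) and (\ref{line}) yield our first result.

\emph{For the system (\ref{master}) with a common field, any $N$ and any $H(t)$ commuting with $\mathcal Z$, every pulse satisfies $R[p-M_z(T)]^2\le E\,[p^2-|\mathbf M(T)|^2]$. For every $N$, the minimum energy for a target of length $r<p$ is}
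\begin{equation}
\label{Ec}
E_{\rm com}=R\,\frac{(p-M_z^*)^2}{p^2-r^2},
\end{equation}
\emph{and it is approached with $H=0$.}

The reduction to one spin persists when the duration is limited and when $\Gamma>0$. Put $\tau=\int_0^t|\tilde{\mathbf M}_\perp|^2dt'$. For a common field $|d\tilde M_z/dt|\le|\omega||\tilde{\mathbf M}_\perp|$. So on every time interval the squared increment of $\tilde M_z$ is at most the increment of $\tau$ times $\int|\omega|^2dt$. Therefore $\tilde M_z=\zeta(\tau)$, where $\zeta$ is absolutely continuous and $\int\zeta'^2d\tau\le2E$. By (\ref{budget}),
\begin{equation}
\xi(\tau)=\sqrt{p^2-2R\tau-\zeta(\tau)^2}\geq|\tilde{\mathbf M}_\perp|.
\end{equation}
Hence the new time $\hat t=\int_0^\tau d\tau'/\xi^2$ is at most $t$, and $\xi>0$ almost everywhere. As functions of $\hat t$, the quantities $x=\xi$, $z=\zeta$ and $\omega=-\xi\zeta'$ solve (\ref{bloch}), with energy $\frac12\int\zeta'^2d\tau$. The zeros of $x$ cause no difficulty, since the derivative of $\sqrt{x^2+\epsilon}$ is bounded by $R+|\omega|$ uniformly in $\epsilon$. Multiplying $x$ and $z$ by $e^{-\Gamma\hat t}$ restores the term (\ref{T1}), and we conclude the following.

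\emph{Suppose that $N$ spins obey (\ref{master}) with the term (\ref{T1}) added, and reach $\mathbf M$ in time $T$ with a common field of energy $E$. Then one spin reaches, in a time $\hat T\le T$ and with energy at most $E$, a vector $\hat{\mathbf M}$ with $\hat M_z=\alpha M_z$ and $|\hat{\mathbf M}_\perp|\geq\alpha|\mathbf M_\perp|$, where $\alpha=e^{\Gamma(T-\hat T)}\geq1$.}

From now on $\Gamma=0$, and each spin has its own field. By (\ref{Mz}),
\begin{equation}
\label{cs}
[p-M_z(T)]^2\le\frac{2E}N\sum_j\int_0^T|\mathbf m_{j\perp}|^2dt .
\end{equation}
For uncoupled spins each integral equals $[p^2-|\mathbf m_j(T)|^2]/(2R)$, so individual addressing alone cannot improve on (\ref{Ec}). With couplings we use (\ref{one}), which gives $\dot S\geq R\sum_j|\mathbf m_{j\perp}|^2$. Together with $S(T)\le Nh(|\mathbf M(T)|)$, this turns (\ref{cs}) into
\begin{equation}
\label{lower}
R[p-M_z(T)]^2\le2E\,[h(|\mathbf M(T)|)-h(p)].
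\end{equation}
Similar arguments give the speed limits of stochastic thermodynamics \cite{Shiraishi}. We now show that (\ref{lower}) is asymptotically attained.

The estimate of $\dot S$ is nearly tight for weakly polarized spins. So we let the field act only on a group of working spins with a small transverse polarization. The remaining order is stored along $z$, where it does not relax, and it is used to repolarize the working spins many times. Reversible redistribution of entropy is familiar from \cite{Schulman,BenOr}, and the description of large systems by a conserved quantity and the entropy from \cite{Sparaciari}. Here we must also create transverse magnetization of known phase at vanishing cost.

In the construction, $o(1)$ refers to $N\to\infty$ with all other parameters fixed. We say that a sequence of states has \emph{type} $(z,s)$ if $\mathcal Z/N\to z$ in probability and the states have weight $1-o(1)$ on subspaces $\mathcal S$ of dimension at most $e^{N[s+o(1)]}$. We can replace $\mathcal S$ by the sum of its projections on the eigenspaces of $\mathcal Z/N$ in a slowly shrinking window around $z$. This multiplies the dimension by at most $N+1$. So we may assume that $\mathcal S$ is invariant under $\mathcal Z$, and that $\mathcal Z/N=z+o(1)$ on $\mathcal S$.

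The basic operation, which we call a \emph{preparation}, starts from a state of type $(z,s)$. It has parameters $0<f<1$ and $|b|<a<1$. Put
\begin{equation}
z'=\frac{z-fb}{1-f},\qquad s'=\max\{0,s-fh(a)\},
\end{equation}
and suppose that
\begin{equation}
\label{room}
|z'|<1,\qquad s'<(1-f)h(z').
\end{equation}
The working spins are the first $n$, with $n$ even and $n/N\to f$, and $\mathbf J$ is their total spin. With energy $o(1)$, the preparation achieves two things:

(i) the vector $2\mathbf J/n$ converges in mean square to $(\sqrt{a^2-b^2},0,b)$;

(ii) the other spins have weight $1-o(1)$ on a space $\mathcal C$ spanned by at most $e^{N[s'+o(1)]}$ strings of $Z$ eigenvalues, all with magnetization $z'+o(1)$.

To construct it, choose integers $J,\mu$ with $2J/n\to a$ and $2\mu/n\to b$. The space $\mathcal V$ of working states with total spin $J$ and $J_z=\mu$ has dimension
\begin{equation}
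\frac{2J+1}{n/2+J+1}\binom{n}{n/2-J}=e^{N[fh(a)+o(1)]}.
\end{equation}
For each eigenvalue $Q$ of $\mathcal Z$ on $\mathcal S$, select $\lceil\dim\mathcal S/\dim\mathcal V\rceil$ strings of the other spins with sum $Q-2\mu$. There are $e^{N[(1-f)h(z')+o(1)]}$ such strings, which is enough by (\ref{room}). Let $\mathcal C$ be the span of all the selected strings. Some unitary that commutes with $\mathcal Z$ then maps $\mathcal S$ into $\mathcal V\otimes\mathcal C$. We generate it with $H$ in time $N^{-2}$. Relaxation during a time $t$ changes the state by at most $NRt$ in trace norm, so it is negligible in this step.

The working spins now form a large spin with completely undetermined azimuth $\phi$. To fix $\phi$, identify $|J,\mu+k\rangle$ with $e^{ik\phi}$, and extend operators by zero to all integers $k$. The operators $J_x/\sqrt{J^2-\mu^2}$ are uniformly bounded. Their only nonzero matrix elements connect $k$ with $k\pm1$ and tend to $1/2$, so they converge strongly to $\cos\phi$.

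Consider the pendulum Hamiltonian $k^2-\gamma\cos\phi$. For every $\gamma\geq0$ its ground state is nondegenerate and isolated. This state is $k=0$ for $\gamma=0$, and it has $\langle\cos\phi\rangle\to1$ as $\gamma\to\infty$, by the variational principle. A sufficiently slow smooth change of $\gamma$ follows such a ground state with arbitrarily small error, by the adiabatic theorem \cite{Avron}. So for every $\eta>0$ there is a schedule $\gamma(u)$ of finite duration, independent of $N$, that takes $k=0$ to a state with $\langle\cos\phi\rangle>1-\eta$. We run it at speed $\Lambda=N^{3/2}$, with
\begin{equation}
H=\Lambda(J_z-\mu)^2,\qquad H_\omega=-\frac{\Lambda\gamma(\Lambda t)}{\sqrt{J^2-\mu^2}}\,J_x .
\end{equation}
The duration is $O(1/\Lambda)$ and the field is $O(\Lambda/N)$. Thus the relaxation error $O(N/\Lambda)$ and the energy $O(\Lambda/N^2)$ both vanish. In the interaction picture with respect to $k^2$, the Dyson series is uniformly summable and converges term by term to that of the pendulum. Letting $\eta\to0$ slowly enough with $N$, we get $\langle2J_x/n\rangle\to\sqrt{a^2-b^2}$ and $\langle2J_z/n\rangle\to b$. Since $\langle4\mathbf J^2/n^2\rangle\to a^2$, property (i) follows. The other spins are not driven, so (ii) holds as well.

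A \emph{cycle} begins with a preparation with $b=0$ and small $a$. We then set $H=0$ and apply to the working spins the field
\begin{equation}
\label{cyclepulse}
\omega_y=2Rca\,e^{-Rt},\qquad 0\le t\le\frac1{Ra},
\end{equation}
where $c$ is a constant. The energy of the cycle is at most $fRc^2a^2+o(1)$. The solution of (\ref{bloch}) that starts from $x=a$, $z=0$ has $z=O(a^2)$ and $x=ae^{-Rt}+O(a^3)$. It therefore ends at $z=-\int\omega_yx\,dt=-ca^2[1+O(a^2)]$. The vector $2\mathbf J/n$ stays concentrated on this solution, because one-spin and two-spin correlations evolve under the Bloch propagator and its tensor square. Relaxation does not change the weight of $\mathcal C$, and the working spins span a space of dimension $2^n$. So, if $s\geq fh(a)$, one cycle changes the type by
\begin{eqnarray}
\label{step}
z & \to & z-fca^2[1+O(a^2)],\\
s & \to & s+f[\ln2-h(a)]=s+\tfrac12fa^2[1+O(a^2)].\nonumber
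\end{eqnarray}
These increments do not depend on $z$ and $s$.

We can now assemble the protocol. A weak common pulse, with $H=0$, gives a product state whose Bloch vector $\mathbf m_0$ has a small nonzero transverse part. By the typical subspace theorem \cite{Schumacher}, its type is $(z_0,s_0)=(m_{0z},h(|\mathbf m_0|))$. This point tends to $(p,h(p))$ as the pulse is made weaker. Choose $s_1$ with $s_0<s_1<h(r)$. Both $(z_0,s_0)$ and $(M_z^*,s_1)$ lie in the open convex set $0<s<h(z)$. We can thus fix $f$ so small that $s>f\ln2$ and (\ref{room}) hold on a neighborhood of the segment between them, for $b=0$ and every $a$. Take
\begin{equation}
c=\frac{z_0-M_z^*}{2(s_1-s_0)},\qquad K=\left\lfloor\frac{s_1-s_0}{f[\ln2-h(a)]}\right\rfloor,
\end{equation}
and perform $K$ cycles. For small $a$, the steps (\ref{step}) remain in that neighborhood and lead to a state of type $(z_1,s_1)$, with $z_1=M_z^*+O(a^2)$. The energy of the cycles is at most
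\begin{equation}
\label{total}
R\,\frac{(z_0-M_z^*)^2}{2(s_1-s_0)}+O(a^2)+o(1).
\end{equation}

To release the stored order, choose $r'\in(r,1)$ and $f'<1$, independent of $a$, with $f'r'>r$ and $f'h(r')>s_1$. Make a last preparation with $f',r',z_1/f'$ in place of $f,a,b$. It is admissible for small $a$, and it has $z'=s'=0$. The magnetization now has length $f'r'+o(1)$ and longitudinal component $z_1+o(1)$. A rotation about $z$ and the feedback pulse (\ref{line}) bring it to $\mathbf M^*$, with energy $O(a^4)+o(1)$. We let $N\to\infty$, then $a\to0$, and finally $s_1\to h(r)$ and $(z_0,s_0)\to(p,h(p))$. Then (\ref{total}) meets the bound (\ref{lower}), and we have the following result.

\emph{For the system (\ref{master}) with individual fields and arbitrary $H(t)$ commuting with $\mathcal Z$, the minimum energy for a target of length $r<p$ is at least}
\begin{equation}
\label{Ei}
E_{\rm ind}=R\,\frac{(p-M_z^*)^2}{2[h(r)-h(p)]}
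\end{equation}
\emph{for every $N$, and it converges to $E_{\rm ind}$ as $N\to\infty$.}

For $p=1$, the limiting energies of the $\pi/2$ and $\pi$ pulses are
\begin{equation}
E_{\pi/2}=\frac{R}{2h(r)},\qquad E_\pi=\frac{R(1+r)^2}{2h(r)}.
\end{equation}
For the example $r=0.6$ of \cite{Stefanatos09}, the cost of inversion drops from $4R$ to $2.56R$. In general, $E_{\rm com}/E_{\rm ind}$ is the average of $g(a)$ over $r^2\le a^2\le p^2$. For $p=1$ it is at least $2\ln2$, and it diverges like $\frac12\ln[1/(1-r)]$ as $r\to1$. For $p<1$ it is at most $g(p)=1+p^2/3+O(p^4)$. At the small polarizations of conventional NMR, the one-spin pulses are therefore nearly optimal even against individual addressing.

Finally, the same entropy balance limits frequency measurements. Add to (\ref{master}) the Hamiltonian $\Delta\mathcal Z/2$, with a small unknown offset $\Delta$. Allow any control Hamiltonian independent of $\Delta$, with no limit on energy or duration, and one measurement at the end. The precision is set by the quantum Fisher information \cite{Braunstein} at $\Delta=0$,
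\begin{equation}
F=\sup_L\frac{(\partial_\Delta\langle L\rangle)^2}{\mathrm{Var}\,L},
\end{equation}
where $L$ runs over observables at the final time. For one spin, $F$ is known to remain bounded \cite{Zhou}.

Propagate $L$ backwards with the adjoint of (\ref{master}), and put $A_j=i[Z_j,L(t)]/2$. Then $\langle L(t)\rangle$ is constant and $d\langle L(t)^2\rangle/dt=2R\sum_j\langle A_j^2\rangle$. With first order perturbation theory in $\Delta$, we get
\begin{eqnarray}
\mathrm{Var}\,L & \geq & 2R\sum_j\int_0^T\langle A_j^2\rangle\,dt,\nonumber\\
\partial_\Delta\langle L\rangle & = & \sum_j\int_0^T\langle A_j\rangle\,dt.\nonumber
\end{eqnarray}
Since $A_j$ anticommutes with $Z_j$, conjugating $\rho$ by $Z_j$ exchanges the probabilities $P,P'$ of each pair of opposite eigenvalues of $A_j$. We argue as for the uncertainty relation of \cite{Hasegawa}. Summing over the pairs, monotonicity of the relative entropy and the Cauchy--Schwarz inequality give
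\begin{eqnarray}
I(Z_j) & \geq & \frac12\sum(P-P')\ln\frac P{P'}\nonumber\\
& \geq & \sum\frac{(P-P')^2}{P+P'}\geq\frac{\langle A_j\rangle^2}{\langle A_j^2\rangle}.\nonumber
\end{eqnarray}
One more use of the Cauchy--Schwarz inequality, over $j$ and $t$, yields
\begin{equation}
\label{FS}
F\le\frac{S(T)-S(0)}{2R^2}.
\end{equation}

To attain this bound we use a one-spin sequence modeled on the ROPE pulse \cite{Khaneja03_1}. Starting from $z=1$, tilt the spin to $x=\epsilon$ and apply $\omega_y=2Rx/z$, so that $x=\epsilon e^{Rt}$. Stop at the time $t_*$ when $z=0$, where $x_*^2=(1+\epsilon^2)/2$. Then apply the same pulse, including the tilt, in reverse order and along the $x$ axis. Let $\chi(\Delta)$ be the final value of $z$. At $\Delta=0$, the $x$ component of the spin and the $y$ component of the backward propagated observable $Z$ both equal $x_*e^{-R|t-t_*|}$. Their other transverse components vanish, and at $t_*$ the two vectors are orthogonal. Hence
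\begin{equation}
\chi(0)=0,\qquad\chi'(0)=\int_0^{2t_*}\!x^2dt=\frac{1-\epsilon^2}{2R}.
\end{equation}
After a long wait, this sequence acts on a bit $Z=\pm1$ as a classical channel with output mean $\pm\chi(\Delta)$. Infinite waits and instantaneous unitaries are limits of admissible controls, in which the state and its $\Delta$ derivative converge. So we can work with strings of bits and their permutations.

Suppose that the string lies in a known set of at most $e^{N[s+o(1)]}$ elements, with $f\ln2\le s<(1-f)\ln2$. A permutation maps this set to strings whose $n$ working bits have a fixed magnetization $a+o(1)$, and whose other bits take $e^{N[s-fh(a)+o(1)]}$ values. Applying the sequence to the working bits then increases $s$ by $f[\ln2-h(a)]$. Let $L$ be the sum of all output bits so far. It takes $O(N)$ values, so each permutation can be chosen to record it in the other bits without changing the exponents.

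We start with $s=s_0=\max\{h(p),f\ln2\}$ and the strings of magnetization within $N^{-1/4}$ of $p$. The remaining strings have probability at most $2e^{-\sqrt N/2}$ and contribute negligibly to the moments of $L$ and their derivatives. We can perform $K$ rounds with $Kf[\ln2-h(a)]\geq(1-f)\ln2-s_0$. The mean of $L$ is $Kn[a+o(1)]\chi(\Delta)$, and at $\Delta=0$ it is a sum of $Kn$ independent fair signs. Thus $F/N\geq Kfa^2\chi'(0)^2-o(1)$. Letting $a,f,\epsilon\to0$ and comparing with (\ref{FS}), we obtain the last result.

\emph{For $N$ spins with the relaxation and initial state of (\ref{master}), let $F_N$ be the supremum of $F$ over all control Hamiltonians and durations, with no resets or intermediate measurements. Then}
\begin{equation}
\label{F}
\frac{F_N}N\le\frac{\ln2-h(p)}{2R^2},
\end{equation}
\emph{with equality in the limit $N\to\infty$.}

For $p=1$ the limit exceeds the best Ramsey value per spin, $1/(eR)^2$, by the factor $e^2\ln2/2\approx2.56$. The gains reported for a single dephasing spin in \cite{Hecht} and \cite{Tamer} are $1.19$ and $1.60$, respectively. All these figures refer to one shot and not to a unit of time.

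In summary, under transverse relaxation alone the one-spin minimum energy pulses remain optimal for every system of spins driven by a common field, whatever their $\mathcal Z$-conserving interactions. Neither interactions nor individual addressing lowers the energy separately. Together they lower it, for many spins, exactly to (\ref{Ei}). Our construction uses many-body Hamiltonians of unbounded strength, and we do not know how much of the gain is available with bounded two-body couplings. Longitudinal relaxation toward a nonzero equilibrium polarization also remains open.

\end{document}
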